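\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\renewcommand{\Pr}[1]{\mathbb{P}\left(#1\right)}
\newenvironment{proof}[1][]{\par\noindent{\sl Proof#1:}\enspace}
{\quad\nobreak$\Box$\par\medbreak}
\def\eps{\epsilon}
\def\tr{{\rm Tr}}

\begin{document}

\title{Products of random matrix series and the Rudelson--Oliveira inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Oliveira's explicit form of Rudelson's
inequality for Rademacher and Gaussian sums of Hermitian matrices, with
the same constants. The proof is an induction on the number of factors
in a product of rectangular random sums. Its one step is an integration
by parts, rewritten as a product of block matrices. This replaces the
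trace inequalities and the pair partitions used in earlier proofs.
\end{abstract}

\section{Introduction}

The subject of this note is the operator norm of the random matrix
\begin{equation}\label{eq:Z}
Z_n\equiv\sum_{i=1}^n\eps_iA_i,
\end{equation}
where $A_1,\dots,A_n$ are fixed $d\times d$ Hermitian matrices.
Throughout, $\eps_1,\dots,\eps_n$ are independent, and they are either
all uniform on $\{-1,+1\}$ (the {\em Rademacher case}) or all standard
normal (the {\em Gaussian case}). We give a new proof of the main
theorem of Oliveira \cite{Oliveira}.

\begin{theorem}[proven in Section~\ref{sec:proof}]\label{thm:main}
In both cases, the matrix \eqref{eq:Z} satisfies, for every
$1\le p<+\infty$,
$$\Ex{\|Z_n\|^p}^{1/p}\le\bigl(\sqrt{2\ln(2d)}+C_p\bigr)
\left\|\sum_{i=1}^nA_i^2\right\|^{1/2},$$
with
$$C_p\equiv\left(p\int_0^{+\infty}t^{p-1}e^{-t^2/2}\,dt\right)^{1/p}
\le\sqrt{2p}.$$
\end{theorem}

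Up to constants, this bound goes back to Rudelson's work on isotropic
random vectors \cite{Rudelson}, where it comes from the non-commutative
Khintchine inequality of Lust-Piquard and Pisier \cite{LPP}. Several
arguments give the constants above. Oliveira refines the method of
Ahlswede and Winter \cite{AW}, which rests on the Golden--Thompson
inequality. Tropp \cite{TroppUser} uses Lieb's concavity theorem. One
can also start from the sharp Khintchine inequalities that Buchholz
\cite{Buchholz1,Buchholz2} obtained by expanding moments over pair
partitions. The most elementary proofs we know of are those of Mackey,
Jordan, Chen, Farrell and Tropp \cite{MJCFT} and of Tropp
\cite{TroppElem,TroppSecond}. They integrate by parts, and then prove a
trace inequality in order to reorder the non-commuting factors that
appear.

We show that the factors can be left where they are. Instead of powers
of $Z_n$, we consider products of $m$ possibly different, possibly
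rectangular random sums. Integration by parts turns the expectation of
such a product into $m-1$ expectations {\em of the same kind}, each with
$m-2$ factors. Thus the recursion for the moments of a scalar Gaussian
carries over to matrices. Beyond basic properties of the operator norm,
the induction needs only the rule for multiplying block matrices.

The integration by parts is that of
\cite{MJCFT,TroppElem,TroppSecond}. The idea of bounding a sum over a
repeated index by the norms of a block row and a block column is
familiar from Buchholz \cite{Buchholz1} and from Haagerup and
Thorbj{\o}rnsen \cite{HT}. What appears to be new is the induction that
joins the two. Section~\ref{sec:remarks} makes the comparison in more
detail, and also discusses the recent Fock space method of Bandeira,
Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{Fock}.

\section{Preliminaries}

Matrices have complex entries and may be rectangular; whenever we write
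a product, the sizes are assumed to match. We write $\|\cdot\|$ for the
operator norm and $\preceq$ for the positive-semidefinite order. A
{\em contraction} is a deterministic matrix $P$ with $\|P\|\le1$, or
equivalently $PP^*\preceq I$, or equivalently $P^*P\preceq I$. For even
$m$ we put $(m-1)!!\equiv1\cdot3\cdots(m-1)$.

\subsection{Normalized series}

A {\em series} is a random matrix $X=\sum_{i=1}^n\eps_iB_i$ with
deterministic coefficients $B_i$. All series are built from the same
$\eps_1,\dots,\eps_n$. We call $X$ {\em normalized} if
\begin{equation}\label{eq:normalized}
\sum_{i=1}^nB_iB_i^*\preceq I\quad\mbox{and}\quad
\sum_{i=1}^nB_i^*B_i\preceq I.
\end{equation}
This says exactly that the block row and the block column with entries
$B_1,\dots,B_n$ are contractions.

\begin{proposition}\label{prop:closure}
Each of the following operations takes normalized series to a normalized
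series:
\begin{enumerate}
\item[(a)] deleting one summand $\eps_iB_i$;
\item[(b)] arranging several series in a block-diagonal matrix;
\item[(c)] multiplying on the left and/or on the right by a contraction.
\end{enumerate}
\end{proposition}
\begin{proof}
In (a) the sums in \eqref{eq:normalized} decrease, and in (b) they are
computed block by block. For (c), if $P,Q$ are contractions, then
$\sum_iPB_iQQ^*B_i^*P^*\preceq P\left(\sum_iB_iB_i^*\right)P^*\preceq I$,
and likewise for the other sum.
\end{proof}

\subsection{Integration by parts}

Given a series $X=\sum_i\eps_iB_i$, let
$$X^{(i)}\equiv\begin{cases}
X&\mbox{in the Gaussian case,}\\
X-\eps_iB_i&\mbox{in the Rademacher case.}\end{cases}$$
For any series $X_j=\sum_i\eps_iB_{ji}$ $(2\le j\le m)$ and any $i$, we
have:
\begin{equation}\label{eq:parts}
\Ex{\eps_i\,X_2\cdots X_m}=\sum_{j=2}^m
\Ex{X_2^{(i)}\cdots X_{j-1}^{(i)}\,B_{ji}\,X_{j+1}\cdots X_m},
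\end{equation}
where empty products are identity matrices. In the Gaussian case this is
the formula $\Ex{\eps_if}=\Ex{\partial f/\partial\eps_i}$ for
polynomials $f$, combined with the product rule. In the Rademacher case,
multiply the telescoping sum
$$X_2\cdots X_m-X_2^{(i)}\cdots X_m^{(i)}=\sum_{j=2}^m
X_2^{(i)}\cdots X_{j-1}^{(i)}\,(\eps_iB_{ji})\,X_{j+1}\cdots X_m$$
by $\eps_i$ and take expectations. This gives \eqref{eq:parts} because
$\eps_i^2=1$ and $X_2^{(i)}\cdots X_m^{(i)}$ is independent of $\eps_i$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The theorem rests on the next lemma, which we prove right after using it.

\begin{lemma}\label{lem:main}
If $m\ge2$ is even and $X_1,\dots,X_m$ are normalized series, of any
compatible sizes, then
$$\left\|\Ex{X_1X_2\cdots X_m}\right\|\le(m-1)!!.$$
\end{lemma}

\begin{proof}[ of Theorem~\ref{thm:main}]
This deduction is standard; compare \cite{Oliveira,TroppUser}. We may
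assume that the $A_i$ are not all zero and rescale so that
$\|\sum_iA_i^2\|=1$. Then $Z_n$ is a normalized series. It is also
Hermitian, so Lemma~\ref{lem:main} gives, for all $k\ge1$,
$$\Ex{\|Z_n\|^{2k}}\le\Ex{\tr(Z_n^{2k})}
\le d\left\|\Ex{Z_n^{2k}}\right\|\le d\,(2k-1)!!
=d\,\frac{(2k)!}{2^kk!}.$$
Summing the Taylor series of $\cosh$, we get
$\Ex{e^{t\|Z_n\|}}\le2\,\Ex{\cosh(t\|Z_n\|)}\le2d\,e^{t^2/2}$. By
Markov's inequality,
$$\forall t\ge0,\quad\Pr{\|Z_n\|\ge t}\le e^{-t^2}\Ex{e^{t\|Z_n\|}}
\le2d\,e^{-t^2/2}.$$
Put $a\equiv\sqrt{2\ln(2d)}$. Since $2d\,e^{-(a+t)^2/2}\le e^{-t^2/2}$
for $t\ge0$,
$$\Ex{(\|Z_n\|-a)_+^p}
=p\int_0^{+\infty}t^{p-1}\,\Pr{\|Z_n\|\ge a+t}\,dt\le C_p^p,$$
and Minkowski's inequality yields $\Ex{\|Z_n\|^p}^{1/p}\le a+C_p$.

Finally, $C_p$ is the $L^p$ norm of a random variable with tail
$e^{-t^2/2}$, so it is non-decreasing in $p$. With
$k=\lceil p/2\rceil\le p$, this gives
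$C_p\le C_{2k}=(2^kk!)^{1/(2k)}\le\sqrt{2k}\le\sqrt{2p}$.
\end{proof}

\begin{proof}[ of Lemma~\ref{lem:main}]
We use induction on $m$, for all matrix sizes at once. Write
$X_j=\sum_i\eps_iB_{ji}$, let $R\equiv(B_{11}\ \cdots\ B_{1n})$, and for
$2\le j\le m$ let
$$D_j\equiv\begin{pmatrix}X_j^{(1)}&&\\&\ddots&\\&&X_j^{(n)}\end{pmatrix},
\qquad
K_j\equiv\begin{pmatrix}B_{j1}\\ \vdots\\ B_{jn}\end{pmatrix}.$$
The matrices $R$ and $K_j$ are contractions by \eqref{eq:normalized},
and $D_j$ is a normalized series by Proposition~\ref{prop:closure}(a,b).

If $m=2$, then $\Ex{X_1X_2}=RK_2$ has norm at most $1$. If $m\ge4$, we
expand $X_1$ and apply \eqref{eq:parts}:
\begin{align}
\Ex{X_1\cdots X_m}
&=\sum_{j=2}^m\Ex{\left(\sum_{i=1}^nB_{1i}\,X_2^{(i)}\cdots
X_{j-1}^{(i)}\,B_{ji}\right)X_{j+1}\cdots X_m}\nonumber\\
&=\sum_{j=2}^m\Ex{R\,D_2\cdots D_{j-1}\,K_j\,X_{j+1}\cdots X_m}.
\label{eq:blocks}
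\end{align}
Each product in \eqref{eq:blocks} consists of $m-2$ normalized series
and two contractions. By Proposition~\ref{prop:closure}(c), the
contractions can be absorbed into the series: $RK_2$ into $X_3$ if
$j=2$, and otherwise $R$ into $D_2$ and $K_j$ into $D_{j-1}$. By the
induction hypothesis, each of the $m-1$ terms has norm at most
$(m-3)!!$, so their sum has norm at most $(m-1)!!$.
\end{proof}

\subsection{Remarks on the earlier approaches}\label{sec:remarks}

Integrating $\Ex{\tr(Z_n^{2k})}$ by parts, as in
\cite{TroppElem,TroppSecond}, produces terms of the form
$$\sum_{i=1}^n\Ex{\tr\left(A_i\,W_i^{\,r}\,A_i\,Z_n^{2k-2-r}\right)},$$
where $W_i$ is $Z_n$ or a modification of it. To return to a power of
$Z_n$, one has to bring the two copies of $A_i$ together. That is the
purpose of the GM--AM trace inequality \cite[Fact 2.4]{TroppElem}; the
mean value trace inequality \cite[Lemma 3.4]{MJCFT} does the same for
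exponential moments. Both are proven by diagonalizing two matrices and
applying a scalar convexity inequality to pairs of eigenvalues. In our
proof this whole step is replaced by the identity \eqref{eq:blocks}. The
matrices grow at each stage of the induction, but this costs nothing,
since the trace is taken only afterwards, in dimension $d$.

In the Gaussian case, unrolling the induction gives Wick's formula with
a row and column bound on each pairing, so that case of
Lemma~\ref{lem:main} is implicit in the methods of \cite{Buchholz1,HT}.
Random signs do not obey Wick's formula, and Buchholz treats them in a
separate paper \cite{Buchholz2}. The induction keeps no record of
pairings, and it covers signs because deleting a summand leaves a series
normalized.

The method of \cite{Fock} represents a Gaussian series by creation and
annihilation operators acting on Hermite polynomials. It gives
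improvements for highly non-commuting $A_i$ that we do not attempt here.
In terms of $\|\sum_iA_i^2\|$ alone, the moment bound in
\cite[Corollary 2.4]{Fock} has $(4k)^k$ in place of $(2k-1)!!$, which is
too large to give the constants of Theorem~\ref{thm:main}.

Lastly, the arguments of \cite{Oliveira,Buchholz1,Buchholz2,MJCFT} also
give trace estimates that involve the whole spectrum of $\sum_iA_i^2$.
Theorem~\ref{thm:main} does not need these, and we do not recover them.
In another direction, Lemma~\ref{lem:main} says more than a trace bound:
it shows that
$\Ex{Z_n^{2k}}\preceq(2k-1)!!\,\|\sum_iA_i^2\|^k\,I$.

\begin{thebibliography}{99}

\bibitem{AW} R.~Ahlswede and A.~Winter. Strong converse for
identification via quantum channels. {\em IEEE Trans. Inform. Theory}
48 (2002), 569--579.

\bibitem{Fock} A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac,
L.~Pesenti and R.~Wang. Matrix concentration and equivalent operators on
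Fock spaces. arXiv:2610.01982 (2026).

\bibitem{Buchholz1} A.~Buchholz. Operator Khintchine inequality in
non-commutative probability. {\em Math. Ann.} 319 (2001), 1--16.

\bibitem{Buchholz2} A.~Buchholz. Optimal constants in Khintchine type
inequalities for fermions, Rademachers and $q$-Gaussian operators.
{\em Bull. Pol. Acad. Sci. Math.} 53 (2005), 315--321.

\bibitem{HT} U.~Haagerup and S.~Thorbj{\o}rnsen. Random matrices and
$K$-theory for exact $C^*$-algebras. {\em Doc. Math.} 4 (1999),
341--450.

\bibitem{LPP} F.~Lust-Piquard and G.~Pisier. Non commutative Khintchine
and Paley inequalities. {\em Ark. Mat.} 29 (1991), 241--260.

\bibitem{MJCFT} L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell and
J.~A. Tropp. Matrix concentration inequalities via the method of
exchangeable pairs. {\em Ann. Probab.} 42 (2014), 906--945.

\bibitem{Oliveira} R.~I. Oliveira. Sums of random Hermitian matrices and
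an inequality by Rudelson. {\em Electron. Commun. Probab.} 15 (2010),
203--212.

\bibitem{Rudelson} M.~Rudelson. Random vectors in the isotropic
position. {\em J. Funct. Anal.} 164 (1999), 60--72.

\bibitem{TroppUser} J.~A. Tropp. User-friendly tail bounds for sums of
random matrices. {\em Found. Comput. Math.} 12 (2012), 389--434.

\bibitem{TroppElem} J.~A. Tropp. The expected norm of a sum of
independent random matrices: an elementary approach. In {\em High
Dimensional Probability VII}, Birkh\"auser, 2016. arXiv:1506.04711.

\bibitem{TroppSecond} J.~A. Tropp. Second-order matrix concentration
inequalities. {\em Appl. Comput. Harmon. Anal.} 44 (2018), 700--736.
arXiv:1504.05919.

\end{thebibliography}

\end{document}
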